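# Simplex Queues for Hot and Cold Data: The Optimal Download Time up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary simplex code stores $k$ objects on $2^k-1$ servers, and each object can be read from its own server or from any of $2^{k-1}-1$ disjoint pairs. Whether a request stream can be served depends only on its total rate. We determine how the time needed to serve it depends on the popularity of the objects. We assume Poisson requests, independent exponential servers of rate one, and schedulers that know the request rates and may replicate, preempt and cancel at no cost. Let $\rho_1\ge\dots\ge\rho_k$ be the fractions of the capacity taken by the objects, with sum $\rho<1$. We prove that the smallest mean download time over all schedulers is, up to absolute constant factors,
$$
2^{-k/2}+\rho\Bigg(\sum_{j=0}^{k}\frac{4^{-j}}{(1-\rho_1-\dots-\rho_j)^2}\Bigg)^{1/2}.
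$$
Near capacity, two streams of the same total rate can therefore differ in download time by a factor of the order of the number of servers. When one hot object takes at least half of the capacity, the optimal order is attained while every other object is downloaded in mean time at most $5$.

## I. Introduction

Availability codes let a storage system absorb a surge of requests without knowing in advance which object will be hot. Each object has many small disjoint recovery groups, so its requests can be spread over servers that also hold other data. Simplex codes are the basic example. Their groups have size two, and every server is useful for every object.

The download time of availability codes was first studied in low traffic and through split-merge bounds [2]. Aktaş, Najm and Soljanin [1] took up the queueing problem for simplex codes and compared three schedulers: replicate-to-all, select-one and fairness-first. Their analysis of the first two assumes *fixed arrivals*, where all requests ask for one object. Under *mixed arrivals* the recovery groups change from one request to the next, and [1] treats this case by simulation and by comparison with fixed arrivals. Further bounds for replicate-to-all appear in [3]. The stability region is known and depends only on the total request rate [4]. For a static version of the problem, [5] gives evidence that equal requests are the hardest to serve.

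In this paper, we ask how fast a simplex coded system can be under any scheduler. We answer this up to absolute constants for Poisson arrivals and exponential servers, for every code size, every stable load and every popularity profile. The answer is the formula in the abstract. At loads $\rho\ge1/2$ it has three consequences.

1. With $h$ equally popular objects and no other traffic, the optimal download time has order $1+2^{-h}/(1-\rho)$. The congestion term falls exponentially with the number of hot objects.
2. With Zipf popularities of a fixed exponent, it has order $1+2^{-k}/(1-\rho)$. This is the order for one queue served by $2^{k-1}$ interchangeable servers. Select-one with fixed routing probabilities needs time at least $1/(1-\rho)$.
3. With geometric popularities there is a transition at ratio $1/2$. At that ratio the download time has order $\sqrt{\log(1/(1-\rho))}$ as long as $1-\rho\ge2^{-k}$.

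At these loads the formula also holds if users may decode from arbitrary sets of servers. Our constants are large and our scheduler is centralized, so the result should be read as a scaling law.

Optimal and near-optimal schedulers are known for MDS coded files [6], and heterogeneous demand with coded servers is studied in [7]. Heavy-traffic theory identifies optimal policies for a fixed network with a single pooled bottleneck [8]. Bounds that are uniform in both size and load are known for some switched networks [9]. A simplex code under skewed demand has bottlenecks at up to $k$ scales at once, and we know of no earlier result that gives their combined effect.

Two of our ideas have precedents. Balancing the two halves of each block in a hierarchy, by controls that do not interfere with each other, is the method of Bansal and Feldheim [10] for graphical allocation; see also [11], [12]. Adding contributions from orthogonal scales is classical in discrepancy theory [13] and random matching [14]. Here the lower bound must cover schedulers that replicate requests. The upper bound must share each object's traffic among the scales and keep the servers busy, without losing a logarithm at either step.

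Sec. II gives the model and Sec. III states the main theorem. Sec. IV proves the lower bound. Sec. V and Sec. VI give matching schedulers for low and high load. Sec. VII treats the download time of cold data. Two technical lemmas are proved in the Appendix.

## II. System Model

Let $k\ge2$, $n=2^k$ and $V=\mathbb F_2^k$. The objects are $d_1,\dots,d_k$. There are $n-1$ servers, and server $v\in V\setminus\{0\}$ stores $\sum_i v_id_i$. We call $v$ odd or even according to its Hamming weight $|v|$, and write $\sigma(v)=(-1)^{|v|}$.

An *$i$-edge* is a pair $\{v,v+e_i\}$. As in [1], the recovery sets of $d_i$ are the $n/2$ $i$-edges, where $\{0,e_i\}$ stands for the systematic server $e_i$ alone.

Requests for the objects arrive as independent Poisson processes of rates $\lambda_i=\rho_i n/2$, where
$$
\rho_1\ge\dots\ge\rho_k\ge0,\qquad 0<\rho=\textstyle\sum_i\rho_i<1,\qquad \lambda=\rho n/2 .
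$$

Service times are exponential with mean one. We represent them by independent rate-one Poisson clocks, one per server. When the clock of $v$ *ticks*, the request on which $v$ is working, if any, obtains the symbol of $v$. We call this a *download*. A download benefits one request only. A request departs once it has downloads from all servers of a recovery set. Under *unrestricted decoding*, a request for $d_i$ instead departs once $e_i$ lies in the span of the servers it has downloaded from. This can only lower the optimal download time.

A *scheduler* decides at each time which request each server works on. It may use the rates, the whole past and private randomness. It may idle a server, give a request to many servers, and preempt or cancel at no cost. Working on a request that already holds the server's symbol counts as idling.

The system starts empty, and $N(t)$ is the number of requests present at time $t$. In accordance with Little's law, we define the mean download time $T$ by
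$$
\bar N=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau \mathbb EN(t)\,dt,\qquad T=\bar N/\lambda .
$$
The mean download time $T_i$ of a requested object $d_i$ is defined likewise. Let $T^*$ be the infimum of $T$ over all schedulers.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## III. Download Time under Mixed Arrivals

For $0\le j\le k$, define
$$
\epsilon_j=1-\rho_1-\dots-\rho_j,\qquad b_j=\frac{2^{-j}}{\epsilon_j},\qquad B=\Big(\sum_{j=0}^k b_j^2\Big)^{1/2}.
$$
We write $\epsilon=\epsilon_k=1-\rho$. Note that $B\ge b_0=1$.

**Theorem 1.** *For all $k\ge2$ and all request rates with $0<\rho<1$,*
$$
T^*\asymp n^{-1/2}+\rho B .
$$
*For $\rho\ge1/2$ this reads $T^*\asymp B$, and it then also holds under unrestricted decoding.*

The theorem follows from Prop. 1, 2 and 3 below.

To see where $B$ comes from, let $U_j=\operatorname{span}(e_1,\dots,e_j)$. A recovery pair of one of the $j$ hottest objects consists of an odd and an even server in the same coset of $U_j$. The difference between the numbers of odd and even ticks in a coset is a random walk, and it accumulates as half-finished requests. Only spare capacity and colder requests can reduce it, and these amount to a fraction $\epsilon_j$ of the ticks. Each coset therefore carries a backlog of order $1/\epsilon_j$, which is $b_j$ per server. The imbalances at different scales are orthogonal, so they add in squares.

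**Corollary 1.** *Let $\rho\ge1/2$.*

1. *If $\rho_1=\dots=\rho_h=\rho/h$, then $T^*\asymp1+2^{-h}/\epsilon$.*
2. *If $\rho_i\propto i^{-\alpha}$ with $\alpha\ge0$, then $T^*\asymp1+1/(n\epsilon)$, with constants depending on $\alpha$.*
3. *If $\rho_i\propto\zeta^i$ with $0<\zeta<1$, and $\epsilon\ge\zeta^k$, then, with constants depending on $\zeta$,*
$$
T^*\asymp\begin{cases}1,&\zeta>1/2,\\ \sqrt{\log(1/\epsilon)},&\zeta=1/2,\\ \epsilon^{-1+\ln2/\ln(1/\zeta)},&\zeta<1/2.\end{cases}
$$

*Proof.* In the first case, $\epsilon_j\ge1-j/h\ge1/(j+1)$ for $j<h$, and $\epsilon_j=\epsilon$ for $j\ge h$. In the second, $\epsilon_j\ge\rho_{j+1}/(\rho_1+\dots+\rho_{j+1})\ge(j+1)^{-\alpha-1}$ for $j<k$. In the third, $\epsilon_j\asymp\epsilon+\zeta^j$. Thus $b_j\asymp(2\zeta)^{-j}$ up to $j=\ln(1/\epsilon)/\ln(1/\zeta)$, and $b_j\asymp2^{-j}/\epsilon$ afterwards. ∎

For comparison, consider select-one with fixed routing probabilities. Every recovery set contains exactly one odd server, so the $n/2$ odd servers are $M/M/1$ queues with average load $\rho$. Convexity gives $T\ge1/\epsilon$ for every popularity profile.

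Also, $B$ increases with each partial sum $\rho_1+\dots+\rho_j$. At a given load, fixed arrivals are therefore the worst case for optimal scheduling, up to a constant factor.

## IV. Lower Bound for Arbitrary Scheduling

Fix a scheduler with $\bar N<\infty$. There is then a sequence of horizons $\tau\to\infty$ along which $\mathbb EN(\tau)$ is bounded. All horizons in this section are taken from this sequence.

### A. Elementary bounds

**Lemma 1.** *We have $T\ge\rho/8$, $T\ge1/(4\sqrt n)$ and $T\ge2b_k$. Under unrestricted decoding with $\rho\ge1/2$, we have $T\ge2^{-8}$ and $T\ge2b_k$.*

*Proof.* By time $\tau$, the expected number of departures is $\lambda\tau-O(1)$, and that of downloads is at most $n\tau=2\lambda\tau/\rho$. So in expectation at least $\lambda\tau/2-O(1)$ requests depart with at most $4/\rho$ downloads. A request holding $m$ symbols can be completed by at most $m+1$ servers. These departures therefore have intensity at most $(4/\rho)N(t)$, which gives $T\ge\rho/8$. Under unrestricted decoding, at most $2^m$ servers can complete the request. Since $m\le7$ when $\rho\ge1/2$, we get $T\ge2^{-8}$.

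Next let $s=1/(2\sqrt n)$. A request can leave within time $s$ only if all servers of one of its recovery sets tick during that time. This has probability at most $s+ns^2/2<1/2$, so $T\ge s/2$.

Finally, under either decoding rule every request needs a download from an odd server. The odd servers tick at total rate $n/2$. The number of requests without an odd download thus dominates an $M/M/1$ queue of load $\rho$. Hence $\bar N\ge\rho/\epsilon$ and $T\ge2b_k$. ∎

### B. Imbalance at one scale

The rest of this section applies to both decoding rules. Fix $1\le j\le k-1$. Call a request *regular* if it departs by time $\tau$ and has exactly two downloads outside $U_j$, one odd and one even, in the same coset of $U_j$. Let $G_j$ count the ticks outside $U_j$ during $[0,\tau]$ that are not downloads of regular requests.

**Lemma 2.** $\mathbb EG_j\le4\epsilon_jn\tau+8\,\mathbb EN(\tau)$.

*Proof.* Let $K$ be the number of odd ticks in $[0,\tau]$. Let $K_o$ and $K_e$ be the numbers of odd and even ticks outside $U_j$. Write the number of departed requests for $d_1,\dots,d_j$ as $K-\Delta$, so that
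$$
\mathbb E\Delta\le\epsilon_jn\tau/2+\mathbb EN(\tau).
$$
Each of these requests has an odd download, so at least $K-2\Delta$ of them have exactly one. Let $K'$ count those whose only odd download is at a server outside $U_j$. Then $K'\ge K_o-2\Delta$.

Take such a request, with odd download $u$. Some subset of its downloads sums to $e_i\in U_j$. By parity this subset contains $u$, so it also contains an even server outside $U_j$. If the request has only one even download outside $U_j$, that server lies in $u+U_j$ and the request is regular.

At most $K_e-K'$ of the $K'$ requests have more than one such download. So there are at least $2K'-K_e$ regular requests, and
$$
G_j\le K_o+K_e-2(2K'-K_e)\le3(K_e-K_o)+8\Delta .
$$
Since $j\ge1$, there are equally many odd and even servers outside $U_j$. Thus $\mathbb EK_e=\mathbb EK_o$. ∎

We measure the imbalance on $H=\{v:v_k=1\}$. This set is a union of cosets of $U_j$ and is disjoint from $U_j$. For $v\in H$, let $x_v(t)$ be $\sigma(v)$ times the number of requests present whose only download from $H$ so far is from $v$. Put $x_v=0$ outside $H$. Then
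$$
\textstyle\sum_v|x_v(t)|\le N(t).\tag{1}
$$
For a coset $I$ of $U_j$, let $X_I=\sum_{u\in I}x_u$. Define
$$
D_j(v,t)=X_{v+U_j}(t)-X_{v+e_{j+1}+U_j}(t).
$$

**Lemma 3.** *Let $(v,t)$ be uniform on $H\times[0,\tau]$ and independent of the system. If $\tau$ is large enough, then for every integer $L\ge0$,*
$$
\Pr\{|D_j(v,t)|\le L\}\le50(2L+1)\epsilon_j .
$$

*Proof.* For a coset $I\subseteq H$, let $Z_I(t)$ be the sum of $\sigma(u)$ over all ticks of servers $u\in I$ up to time $t$. Put $Z_I=0$ for the other cosets. Writing $\mathrm{TV}$ for total variation on $[0,\tau]$, we claim that
$$
\textstyle\sum_I\mathrm{TV}(X_I-Z_I)\le3G_j.\tag{2}
$$
A regular request with downloads $u,u'\in I\subseteq H$ first adds $\sigma(u)$ to both $X_I$ and $Z_I$. It then adds $-\sigma(u)=\sigma(u')$ to both, so it contributes nothing to (2). Any other request with $g\ge1$ downloads in $H$ causes $g$ unit changes of $Z$ and at most two of $X$. It contributes at most $3g$. An idle tick in $H$ contributes one. This proves (2).

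Fix $I\subseteq H$ and let $I'=I+e_{j+1}$. Write $D=X_I-X_{I'}$ and $Z=Z_I-Z_{I'}$. The process $Z$ is a symmetric simple random walk with jump rate at least $2^j$. The function
$$
f(z)=\sum_{l=-L}^L\big(|z-l|-|l|\big)
$$
vanishes at $0$, is $(2L+1)$-Lipschitz, and has second difference $2\cdot\mathbf 1\{|z|\le L\}$.

Split each transition of $D$ into the step of $Z$ followed by the step of $D-Z$. Taking expectations of the resulting changes of $f$ gives
$$
2^j\int_0^\tau\Pr\{|D(t)|\le L\}\,dt\le(2L+1)\,\mathbb E\big[|D(\tau)|+\mathrm{TV}(D-Z)\big].
$$
Sum over the $n2^{-j-1}$ cosets $I\subseteq H$. By (1), (2) and Lm. 2,
$$
\tfrac{n\tau}2\Pr\{|D_j(v,t)|\le L\}\le(2L+1)\big(24\epsilon_jn\tau+50\,\mathbb EN(\tau)\big).
$$
The lemma follows because $\mathbb EN(\tau)$ is bounded. ∎

### C. Combining the scales

We use Burkholder's inequality [15, Thm. 3.1]. It states that a martingale $(f_m)$ with square function $S=(\sum_m(f_m-f_{m-1})^2)^{1/2}$ satisfies $y\Pr\{S>y\}\le3\sup_m\mathbb E|f_m|$ for all $y>0$.

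**Proposition 1.** *Every scheduler has $T\ge c(n^{-1/2}+\rho B)$. For $\rho\ge1/2$, this also holds under unrestricted decoding.*

*Proof.* Fix the vector $x$ and take $v$ uniform on $V$. The averages of $x$ over $v+U_k,\,v+U_{k-1},\dots,v+U_1$ form a martingale with differences $2^{-j-1}D_j(v)$. Let $S^2=\sum_{j=1}^{k-1}4^{-j-1}D_j^2$. Burkholder's inequality and (1) give
$$
\#\{v:S(v,t)>y\}\le3N(t)/y.\tag{3}
$$

Let $\mathcal J$ be the set of $1\le j\le k-1$ with $\epsilon_j\le1/600$, and put $B_1^2=\sum_{j\in\mathcal J}b_j^2$. Suppose $B_1>0$, and take $(v,t)$ as in Lm. 3. Say that $j\in\mathcal J$ *fails* if $|D_j(v,t)|\le1/(600\epsilon_j)$. By Lm. 3, each $j$ fails with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$ the failing indices carry at most half of $B_1^2$. In that event $S(v,t)>B_1/1700$. Since $|H|=n/2$, averaging (3) over $t$ and letting $\tau\to\infty$ gives $\bar N\ge nB_1/20400$. Hence $T\ge cB_1$.

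The indices $j<k$ outside $\mathcal J$ have $b_j\le600\cdot2^{-j}$. Therefore $B\le B_1+b_k+700$, and Lm. 1 covers the remaining terms. ∎

## V. Replicate-to-some Scheduling

For $\rho\le1/2$ we have $B\asymp1$, so popularity does not affect the order of the download time. It suffices to replicate each request to a suitable number of recovery groups.

**Proposition 2.** *If $\rho\le1/2$, then $T^*\le C(n^{-1/2}+\rho)$.*

*Proof.* Let $\theta=160(n^{-1/2}+\rho)$. If $\theta\ge1$, send each request to a uniformly random recovery set. Every server is then an $M/M/1$ queue of load $\rho$, and $T\le4$.

Otherwise divide time into frames of length $\theta$, and put
$$
g=\lceil\theta^{-2}\rceil,\qquad L=\lfloor n/(4g)\rfloor\ge n\theta^2/16 .
$$
At the start of a frame, choose $\min(N,L)$ requests. Give each of them $g$ edges of its own direction, with all edges disjoint. This can be done greedily, because fewer than $n/4$ edges meet fewer than $n/2$ of the $i$-edges. Each chosen request departs during the frame with probability at least $1-(1-\theta^2/4)^g\ge1/5$.

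The number of arrivals in a frame is Poisson with mean $\alpha=\lambda\theta\le L/20$. Put $\beta=\max(20\alpha,1)\le L$, and note that $N\min(N,L)\ge\beta N-400\alpha^2$. If $s\le N$ requests depart, then $(N-s)^2\le N^2-Ns$. So the expected change of $N^2$ over a frame is at most
$$
-\tfrac15N\min(N,L)+2\alpha N+\alpha+\alpha^2\le-\tfrac1{10}\beta N+6\alpha\beta .
$$
The average of $\mathbb EN$ over frame starts is therefore at most $60\alpha$. Hence $\bar N\le61\alpha$ and $T\le61\theta$. ∎

## VI. Balanced Select-one Scheduling

From now on $\rho\ge1/2$. Our scheduler routes part of the traffic so as to reduce the imbalance at every scale. It holds another part in pools, from which a server draws work when its own queue is empty.

We add a fictitious server $0$ with a simulated clock, and let a request on the edge $\{0,e_i\}$ wait for both ends. This can only increase $N$.

### A. Sharing the traffic among the scales

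Let $\gamma=3/4$. For $1\le j\le k+1$, define
$$
a_j=\min_{1\le l\le j}\gamma^{j-l}\epsilon_{l-1},\qquad c_j=2^{-j}/a_j .
$$
Up to a constant, $a_j$ will be the rate per server devoted to scale $j$. We have $a_1=1$ and $a_{j+1}\le\gamma a_j$, and
$$
\sum_jc_j^2\le\sum_{l}4^{-l}\epsilon_{l-1}^{-2}\sum_{m\ge0}(4/9)^m\le B^2.\tag{4}
$$
Put $r_j=\sum_{i\ge j}\rho_i$, so that $\epsilon_{j-1}=\epsilon+r_j$. Let $j^*$ be the largest $j$ with $r_j\ge\epsilon$. Then $1\le j^*\le k$, and
$$
a_j\le2r_j\ \text{ for } j\le j^*,\qquad \sum_{j>j^*}a_j\le8\epsilon.\tag{5}
$$
Scales up to $j^*$ will be balanced with real requests, and the others with spare capacity.

A *splitting tree* has root $V$ at level $k$. Each node $I$ at level $j\ge1$ is a $j$-dimensional subcube. It is split into two nodes at level $j-1$ according to one of its free coordinates $i(I)$, called its *direction*. The nodes at level $1$ form a perfect matching of $V$, and we call them *base edges*.

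Node $I$ will use requests for $d_{i(I)}$. Since $a_j$ can be much larger than $\rho_j$, nodes at the same level may need different directions. The following lemma is proved in Appendix A.

**Lemma 4.** *There are a splitting tree and a set $A\subseteq\{2,\dots,k\}$, with $M=2^{|A|}\le2k$, that have the properties below. Here a* region *is one of the $M$ subcubes obtained by fixing the coordinates in $A$.*

1. *If $p_{j,i}$ is the fraction of level-$j$ nodes with direction $i$, then $\sum_{j\le j^*}a_jp_{j,i}\le160000\,\rho_i$ for every $i$.*
2. *For each $j\in A$, all level-$j$ nodes have direction $j$, and $k-j\ge10|A|$. Moreover $\sum_{j\in A}(|A|c_j)^2\le1$.*
3. *Each region is a union of base edges of a single direction.*
4. *If $\rho_1\ge1/2$, then $A=\emptyset$ and all base edges have direction $1$.*

By property 2, a level-$j$ node fixes exactly those coordinates of $A$ that exceed $j$. Their values divide the $2^{k-j}$ nodes at level $j$ into at most $2^{(k-j)/10}$ *classes* of equal size. The nodes that meet a given region form one class.

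### B. The scheduler

Let $\eta=10^{-6}$. We use three kinds of test functions $\psi:V\to\{0,\pm1\}$, each with a weight $a_\psi$.

- For a node $I$ at level $j\ge2$, take $\psi_I(v)=\sigma(v)(-1)^{v_{i(I)}}\mathbf 1_I(v)$, with weight $\eta a_j$ and direction $i(I)$.
- Take $\sigma$ itself, regarded as being at level $k+1$, with weight $\eta a_{k+1}$.
- For nonempty $S\subseteq A$, take $\chi_S(v)=(-1)^{\sum_{i\in S}v_i}$, with weight $\eta\rho_1/M$ and direction $1$.

Multiplying the first two kinds by $\sigma$ gives the Haar functions of the tree at levels $j\ge2$, together with the constant function. So these two kinds form an orthogonal basis of the functions that sum to zero on every base edge. The characters $\chi_S$ are constant on base edges. Hence all test functions are orthogonal, and each has sum zero. A test function with direction $i$ is constant on every $i$-edge. We write $|\psi|_1$ for the size of the support of $\psi$.

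The scheduler keeps an integer counter $y_v$ for each server, initially zero. Put
$$
D_\psi=\textstyle\sum_v\psi(v)y_v ,
$$
and let $s_\psi=1$ if $D_\psi\ge0$ and $s_\psi=-1$ otherwise. Let $\beta=\rho_1$ if $\rho_1\ge1/2$, and $\beta=5\eta$ otherwise.

Arrivals are split at random into Poisson streams as follows. Sending a request to an edge places one *direct task* at each end.

- **Pool streams.** A region $R$ whose base edges have direction $i$ receives requests for $d_i$ at rate $\beta|R|/2$. They wait in the pool of $R$.
- **Balancing streams.** Each $\chi_S$, and each $\psi_I$ at a level $j\le j^*$, receives requests at rate $a_\psi|\psi|_1/2$. These requests are for $d_i$, where $i$ is the direction of $\psi$. Each is sent to a uniformly random $i$-edge in $\{\psi=-s_\psi\}$.
- **Uniform streams.** Every remaining request for $d_i$ is sent to a uniformly random $i$-edge.

In addition, each test function at a level $j>j^*$ creates dummy direct tasks at rate $2a_\psi$ at every server in $\{\psi=-s_\psi\}$.

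There are enough requests for these streams. If $\rho_1<1/2$, Lm. 4 shows that the first two kinds use at most a fraction $(5\cdot160000+1)\eta<1$ of each object's requests. If $\rho_1\ge1/2$, the pool takes exactly the requests for $d_1$, and the balancing streams use at most a fraction $0.16$ of each other object's requests.

A server serves its direct tasks first, in order of arrival and with preemptive priority. It next serves its *pool tasks*. If it has no task, it works on the first request in the pool of its region, as do all other such servers of the region. When one of them ticks, that request leaves the pool and becomes a pool task at the other end of that server's base edge. If the pool is empty at such a tick, a dummy pool task is placed there instead.

The counter $y_v$ rises by one whenever $v$ receives a direct task, and falls by one at every tick of $v$. When a request enters the pool of $R$, the counters at both ends of a uniformly random base edge of $R$ rise by one. This last rule is only bookkeeping.

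### C. Dynamics of the queues

Each test function contributes $a_\psi(|\psi(v)|-s_\psi\psi(v))$ to the intensity with which $y_v$ rises. The sum $\sum_\psi a_\psi|\psi(v)|$ does not depend on $v$ and is at most $4\eta$. So the total intensity is
$$
\ell-\sum_\psi a_\psi s_\psi\psi(v),\qquad\text{where }\ \ell=\rho+\eta\sum_{j>j^*}a_j\le1-\epsilon/2 .
$$
By orthogonality,
$$
D_\psi\ \text{ has drift }\ -a_\psi|\psi|_1\,s_\psi .\tag{6}
$$
Moreover, $D_\psi$ jumps by at most $2$, at rate at most $3|\psi|_1$. Each event changes at most two counters.

Let $q_v$ be the number of tasks at $v$, and $q'_v$ the number of direct tasks among them. Direct tasks reach $v$ with intensity at most
$$
1-\beta+4\eta\le1-\eta.\tag{7}
$$

Let $\{v,\bar v\}$ be a base edge. Every tick of $v$ lowers $q_v-q_{\bar v}$ by one, whether or not $v$ has a task. Hence $q_v-q_{\bar v}=y_v-y_{\bar v}$ at all times. It follows that
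$$
z_v:=\frac{q_v-q_{\bar v}}2=\sum_{\psi\text{ at levels }2,\dots,k+1}\frac{D_\psi\,\psi(v)}{|\psi|_1}.\tag{8}
$$
A pool task is added at one end only when the other end has no task. So at most one end holds pool tasks, and
$$
q_v+q_{\bar v}\le|z_v|+|z_{\bar v}|+2(q'_v+q'_{\bar v}).\tag{9}
$$

For a region $R$, let $P_R$ be the size of its pool, and put
$$
Q_R=\sum_{v\in R}q_v,\qquad Y_R=\sum_{v\in R}y_v,\qquad Y=\sum_vy_v .
$$
The process $2P_R+Q_R$ has the same increments as $Y_R$, except when a dummy pool task is created in $R$. At such a time $P_R=0$. Let $s$ be the last such time up to $t$, or $s=0$ if there is none. Then
$$
2P_R(t)+Q_R(t)=Q_R(s)+Y_R(t)-Y_R(s).
$$
Expanding $\mathbf 1_R$ in characters gives $|MY_R-Y|\le\Xi$, where $\Xi=\sum_S|D_{\chi_S}|$. Define $F=M\max_RQ_R+\Xi$. Since $N\le\sum_R(2P_R+Q_R)$, we obtain
$$
N(t)\le F(t)+\sup_{0\le s\le t}\big[F(s)+Y(t)-Y(s)\big].\tag{10}
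$$

### D. Bounding the mean download time

Because of the supremum in (10), we must control $F$ over long intervals. The next lemma, proved in Appendix B, does this for one level.

**Lemma 5.** *Consider $m$ integer-valued functions $D$ of a Markov jump process with bounded rates, all initially zero. Let $0<a\le1$ and $\nu>0$, and assume the following.*

- *Each $D$ jumps by at most $2$, at rate at most $3\nu$.*
- *When $D\ne0$, its drift points toward zero and has size at least $a\nu$.*
- *Each transition changes at most two of the functions.*

*Divide the functions into at most $m^{1/10}$ classes of equal size, and let $W(t)$ be the largest class average of $D(t)^2$. Then for every interval $J$ of length at most $\tau$,*
$$
\mathbb E\sup_{t\in J}W(t)\le C\big(a^{-2}+a^{-1}m^{-5/8}\sqrt{\nu\tau}\big).
$$

**Lemma 6.** *For every interval $J$ of length at most $\tau$,*
$$
\mathbb E\sup_{t\in J}F(t)^2\le Cn^2\big(B^2+B\sqrt{\tau/n}\big).
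$$

*Proof.* For $2\le j\le k$, let $W_j$ be the largest class average of $D_\psi^2$ at level $j$. Let $W_{k+1}=D_\sigma^2$. By (6), Lm. 5 applies with $a=\eta a_j$. For $j\le k$ we take $m=2^{k-j}$ and $\nu=2^j$, and for $j=k+1$ we take $m=1$ and $\nu=n$. This gives
$$
\mathbb E\sup_J4^{-j}W_j\le C\big(c_j^2+c_j2^{-(k-j)/8}\sqrt{\tau/n}\big).\tag{11}
$$
Let $W_0$ be the largest average of $(q'_v)^2$ over a region. By (7), Lm. 5 applies with $a=\eta$, $m=n$ and $\nu=1$. Thus $\mathbb E\sup_JW_0\le C(1+\sqrt{\tau/n})$.

Now restrict (8) to a region $R$. The part from level $j$ has mean square at most $4\cdot4^{-j}W_j$ on $R$. The parts from levels $j\notin A$ remain orthogonal on $R$, because each node $I$ at such a level splits $I\cap R$ into equal halves. For the levels in $A$ we use the Cauchy–Schwarz inequality. Put $\omega_j=|A|$ for $j\in A$ and $\omega_j=1$ otherwise. With (9), we get for every $R$
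$$
(MQ_R/n)^2\le C\Big(W_0+\sum_{j=2}^{k+1}\omega_j4^{-j}W_j\Big).
$$
By (4) and Lm. 4, $\sum_j(\omega_jc_j)^2\le2B^2$. The factors $2^{-(k-j)/8}$ in (11) have a bounded sum. This proves the required bound for $M\max_RQ_R$.

Finally, $\rho_1\ge1/(2k)$, so each $\chi_S$ has weight at least $\eta/(4k^2)$. Apply Lm. 5 to each $D_{\chi_S}$ separately, with $m=1$ and $\nu=n$. This gives
$$
\mathbb E\sup_J\Xi^2\le Ck^6(1+\sqrt{n\tau}),
$$
which suffices because $k^6\le Cn$ and $B\ge1$. ∎

**Proposition 3.** *If $\rho\ge1/2$, the scheduler above has $\mathbb EN(t)\le CnB$ for all $t$. In particular, $T\le CB$.*

*Proof.* Let $\delta=\epsilon n/4$. The supremum in (10) is at most
$$
\sup_{s\le t}\big[Y(t)-Y(s)+\delta(t-s)\big]+\sup_{s\le t}\big[F(s)-\delta(t-s)\big].\tag{12}
$$

Every stream has a constant total rate, so $Y$ is a compound Poisson process. Its jumps lie in $\{-1,1,2\}$, its drift is at most $-2\delta$, and its variance rate is at most $3n$. Run time backward from $t$, and multiply the first bracket by $\epsilon/12$. The exponential of the result is a supermartingale, since $e^u\le1+u+u^2$ for $|u|\le1$. The first supremum therefore has mean at most $12/\epsilon=12nb_k\le12nB$.

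For the second supremum, let $\tau_l=2^lnB/\delta$. Let $F_l$ be the supremum of $F$ over $[\max(t-\tau_l,0),\,t]$. Since $\tau_0/n=4Bb_k\le4B^2$, Lm. 6 gives $\mathbb EF_l^2\le C2^{l/2}(nB)^2$. The second supremum in (12) is at most
$$
F_0+\sum_{l\ge1}\big(F_l-2^{l-1}nB\big)^+\le F_0+\sum_{l\ge1}\frac{F_l^2}{2^{l+1}nB},
$$
whose mean is at most $CnB$.

As $F(t)\le F_0$, (10) now gives $\mathbb EN(t)\le CnB$. The bound on $T$ follows from $\lambda\ge n/4$. ∎

This completes the proof of Thm. 1.

## VII. Fairness to Cold Data

The fairness-first scheduler of [1] protects cold requests from the load created by a hot object. Our scheduler also protects them, even when the system is arbitrarily close to capacity. Cold requests do the balancing and are served with priority, while the hot requests carry the backlog.

**Theorem 2.** *Suppose $\rho_1\ge1/2$. Under the scheduler of Sec. VI, $T_1\le CB$, and $T_i\le5$ for every requested object $d_i$ with $i\ge2$. Conversely, every scheduler with $T_i\le5$ for these objects has $T_1\ge cB$.*

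*Proof.* The bound on $T_1$ follows from Prop. 3 and $\lambda_1\ge n/4$.

Here $\beta=\rho_1$. By (7), each $q'_v$ is dominated by an $M/M/1$ queue of load $1/2+4\eta$. Hence $\mathbb E[q'_v(t)+1]\le2.1$.

For $i\ge2$, all tasks of $d_i$ are direct, and a task that finds $q'_v$ direct tasks waits for $q'_v+1$ ticks. A balancing stream has intensity at most $2a_\psi|\psi(v)|$ at $v$, and these streams hold at most a fraction $0.16$ of the requests for $d_i$. So the intensities of $d_i$-tasks at the servers are bounded by deterministic numbers whose sum is at most $1.16\,\rho_in$. Therefore
$$
T_i\le\frac{2.1\cdot1.16\,\rho_in}{\rho_in/2}<5 .
$$

For the converse, Prop. 1 gives $cB\le T\le T_1+5$. The first argument of Lm. 1, applied to $d_1$ alone, gives $T_1\ge1/16$. Hence $cB\le81\,T_1$. ∎

## Appendix

### A. Construction of the splitting tree (Lm. 4)

Put $a'_j=a_j/2$ for $j\le j^*$, and $a'_j=0$ otherwise. Then $a'_{j+1}\le\gamma a'_j$, and $a'_j\le r_j$ by (5). For property 1 it suffices to show that $\sum_ja'_jp_{j,i}\le80000\,\rho_i$.

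We cut $\{1,\dots,k\}$ into consecutive *bands*. Along every path from the root to a leaf, the levels in a band will use exactly the directions in that band. A level $j$ is *natural* if all its nodes have direction $j$. If $\rho_1\ge1/2$, the first band is $\{1\}$, for which $a'_1\le\rho_1$.

**Choosing the next band.** Suppose that the bands so far cover $\{1,\dots,j_0\}$. Write
$$
w_s=\rho_{j_0+s},\qquad \alpha_s=a'_{j_0+s},\qquad r=\textstyle\sum_sw_s .
$$
If $r=0$, make all remaining levels natural. Otherwise let $d$ be the largest $s$ with $w_s\ge r/(2s^2)$. It exists because $\sum_s1/(2s^2)<1$. The next band is $\{j_0+1,\dots,j_0+d\}$. We have
$$
w_s\ge\frac r{2d^2}\ \ (s\le d),\qquad \sum_{s>d}w_s\le\frac r{2d},\qquad \alpha_s\le\gamma^{s-1}r.\tag{13}
$$
If $d<200$, make all levels of the band natural. Then $\alpha_s\le r\le80000\,w_s$, as required.

**Long bands.** Let $d\ge200$, $p=\lceil d/2\rceil$ and $m=\lceil\log_2p\rceil$. Then $d-p\ge11m$. Since $\gamma^{d/4-1}\le1/(2d^2)$, (13) gives
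$$
\alpha_s\le w_s\qquad(d/4<s\le d).\tag{14}
$$
We claim that
$$
\sum_{s=u}^p\alpha_s\le28\sum_{s=u}^pw_s\qquad(1\le u\le p).\tag{15}
$$
For $u>d/4$ this follows from (14). For $u\le d/4$, the sum $\Sigma=\sum_{s=u}^pw_s$ has at least $d/4$ terms. By monotonicity, the $w_s$ with $p<s\le d$ sum to at most $2\Sigma$. By (13), those with $s>d$ sum to at most $4\Sigma$. Hence
$$
\sum_{s\ge u}\alpha_s\le4\alpha_u\le4\sum_{s\ge u}w_s\le28\Sigma .
$$

As in Rado's theorem [16], (15) implies that some random permutation $\pi$ of $\{1,\dots,p\}$ satisfies $\mathbb E\,\alpha_{\pi^{-1}(s)}\le28w_s$ for all $s\le p$. Indeed, otherwise a separating hyperplane would give a vector $\xi\ge0$ with
$$
\sum_s\xi_s\alpha_{\pi^{-1}(s)}>28\sum_s\xi_sw_s\qquad\text{for every }\pi .
$$
Choose $\pi$ to match the smallest $\alpha$'s with the largest $\xi$'s. By (15) and the monotonicity of $w$, on each set $\{s:\xi_s>y\}$ the sum of $\alpha_{\pi^{-1}(s)}$ is at most $28$ times the sum of $w_s$. Integrating over $y>0$ gives a contradiction.

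The permuted vectors lie in a hyperplane of $\mathbb R^p$. By Carathéodory's theorem, we may assume that $\pi$ takes at most $p$ values. Then
$$
\sum_\pi\lfloor2^{m+1}\Pr\{\pi\}\rfloor\ge2^{m+1}-p\ge2^m .
$$
So we can assign a permutation to each string in $\{0,1\}^m$, using each $\pi$ for at most a fraction $2\Pr\{\pi\}$ of the strings.

Make the levels $j_0+s$ with $p<s\le d$ natural. On a node at level $j_0+s$ with $s\le p$, the coordinates $j_0+p+1,\dots,j_0+p+m$ are then fixed. Their values select a permutation $\pi$, and we give the node the direction $j_0+\pi(s)$. For $i=j_0+s$, the sum $\sum_ja'_jp_{j,i}$ is at most $56w_s$ if $s\le p$, and at most $w_s$ if $s>p$. This proves property 1.

**The set $A$.** If the first band has fewer than $200$ elements, take $A=\emptyset$. Properties 2–4 are then immediate.

Otherwise take $A=\{p+1,\dots,p+m\}$, with $d,p,m$ from the first band. Then $M=2^m\le2k$. The coordinates in $A$ determine the direction $\pi(1)\notin A$ of the base edges, which gives property 3. Each $j\in A$ is natural and satisfies $k-j\ge d-p-m\ge10m$. By (13) and $r=\rho\ge1/2$, it also satisfies
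$$
a_j\ge\gamma^j\epsilon_{j-1}\ge\gamma^j\rho_j\ge\gamma^j/(4d^2).
$$
Therefore $\sum_{j\in A}(mc_j)^2\le16m^3d^4(4/9)^{d/2}\le1$ for $d\ge200$. ∎

### B. The maximal inequality (Lm. 5)

Let $\mathcal A$ be the generator. The rates and the jumps of each $D$ are bounded, so all expectations below are finite and Dynkin's formula applies.

We begin with the usual exponential drift estimate [17]. For $0<\vartheta\le a/25$, Taylor's theorem and $|\sinh|\ge\cosh-1$ give
$$
\mathcal A\cosh(\vartheta D)\le-\vartheta a\nu\,|\sinh(\vartheta D)|+7\vartheta^2\nu\cosh(\vartheta D)\le\tfrac12\vartheta a\nu\big(2-\cosh(\vartheta D)\big).
$$
Hence $\mathbb E\cosh(\vartheta D(t))\le2$ for all $t$. Put $\theta=a/100$, $\kappa=a^2\nu/200$ and $Z=\cosh(\theta D)$. Taking $\vartheta=\theta$ and $\vartheta=4\theta$ yields
$$
\mathcal AZ\le\kappa(2-Z),\qquad \mathbb EZ^4\le\mathbb E\cosh(4\theta D)\le2 .
$$

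Fix a class, of size $m'$, and let $\bar Z$ be the average of $Z$ over it. A jump changes each $Z$ by at most $3\theta Z$, so it cannot double $\bar Z$. Let $\Gamma$ be the sum, over all transitions from the current state, of the rate times the squared change of $\bar Z$. Each transition changes at most two terms, so
$$
\Gamma\le\frac{2}{m'^2}\sum 3\nu(3\theta Z)^2\le\frac{2\kappa}{m'^2}\sum Z^2,\qquad(\mathbb E\Gamma^2)^{1/2}\le\frac{3\kappa}{m'} .
$$
For $u\ge2$, let $g_u=((\bar Z-u)^+)^2$. Then
$$
\mathcal Ag_u\le-2\kappa g_u+\Gamma\,\mathbf 1\{\bar Z>u/2\}.\tag{16}
$$

We use (16) twice. With $u=2$, it gives $\mathbb Eg_2(t)\le3/(2m')$, and hence $\Pr\{\bar Z(t)>4\}\le1/m'$. The Cauchy–Schwarz inequality then gives
$$
\mathbb E\big[\Gamma\,\mathbf 1\{\bar Z>4\}\big]\le3\kappa\,m'^{-3/2}
$$
at all times. With $u=8$, (16) now gives $\mathbb Eg_8(t)\le\frac32m'^{-3/2}$.

Let $G$ be the sum of $g_8$ over all classes. Their number $m/m'$ is at most $m^{1/10}$, so $(m/m')\,m'^{-3/2}\le m^{-5/4}$. Apply Dynkin's formula from the start of $J$ until $G$ first exceeds $y^2$ or $J$ ends. By (16),
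$$
y^2\Pr\Big\{\sup_JG>y^2\Big\}\le3m^{-5/4}(1+\kappa\tau).
$$
Integrating this tail bound over $y$ gives
$$
\mathbb E\sup_J\sqrt G\le4m^{-5/8}(1+\sqrt{\kappa\tau}).
$$
Every class has $\bar Z\le8+\sqrt G$, and $D^2\le2Z/\theta^2$. Thus $W\le2\theta^{-2}(8+\sqrt G)$, which proves the lemma. ∎
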